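# The Worst-Case Price of Linear Dynamics in Dual Control for Auto-Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dual control for exploration and exploitation (DCEE) steers a system towards the maximiser of an unknown reward. It is designed for a single integrator and transferred to linear plants by an output regulator. This paper asks how much any such transfer must lose. We consider known, controllable, square plants with no zeros on the unit circle, no process noise and no input penalty. The loss is the expected cumulative squared distance to the optimum. The price $\kappa$ of a plant is the worst-case factor by which it multiplies the integrator loss, apart from a one-off transient. We prove that $\nu/2\le\kappa\le10\nu$, where the probing time $\nu$ is computed from one Riccati equation. The lower bound covers nonlinear and randomised controllers, and uses strictly concave polynomial rewards with three parameters. For a minimal single-output plant with relative degree $d$ and $n_z$ non-minimum-phase zeros, $d\le\kappa\le d+n_z$, however slow the zeros are. For a long cascade of copies of such a plant, the price per copy tends to the smallest group delay of its all-pass factor. The classical tracking limit is instead set by the group delay at zero frequency.

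***Note to Practitioners***—Optimisers are often connected to a plant by letting it settle at each trial setpoint. With a slow inverse response, this can cost arbitrarily more than necessary, because a reward measurement only requires the output to pass through the trial point. The controllers below hold the plant near the estimated optimum and reach trial points by short pulses. They need an accurate plant model and do not account for actuator limits.

## I. Introduction

In auto-optimisation control, the desired setpoint maximises a reward that depends on an unknown environment. The reward is observed only at the current output, so one signal has to serve both learning and tracking. Li, Chen, Yang and Yan [1] addressed this conflict with DCEE. They designed a dual controller for a single integrator and used it as a reference generator for a linear plant. Their Lemma 1 and Theorem 3 bound the resulting error through the regulator gains. This leaves open how much of the degradation is forced by the plant.

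Later work has added predictive control [2] and fast solvers [3], and exploration has been optimised for static maps [4]. Sampled-data extremum seeking handles dynamics by waiting for the plant to settle [5]. For an announced setpoint, the unavoidable tracking cost of non-minimum-phase zeros is known exactly [6], [7], but that cost is paid once and involves no learning. In online learning, a pure delay can multiply the regret [8], although its effect is additive in stochastic finite-armed problems [9]. Regret bounds also exist for bandit problems with linear dynamics [10], [11], including a lower bound in terms of the spectral radius of an unknown system [11]. To our knowledge, the learning cost of a given, known plant with general zeros has not been characterised.

This paper makes two contributions, for controllable square plants without zeros on the unit circle. First, we construct environments in which every controller pays for the plant dynamics at each experiment. Second, we give a transfer from the integrator to the plant that matches this lower bound within an absolute constant. The results have three main features.

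1. They hold plant by plant. The constants do not depend on the dimensions, the reward, the prior or the noise, and persistent excitation is not assumed.
2. Exploitation and exploration are limited by different properties of the plant. The classical tracking limit enters additively, while the probing time enters multiplicatively.
3. With $n$ states and $q$ outputs, the multiplicative price is at most $n-q+1$. It stays bounded as the plant approaches a violation of the rank condition in [1].

Section II defines the price and reformulates the plant. Section III develops the controllers, and Section IV proves the lower bound. Section V treats the example of [1], Section VI applies the results to delays and zeros, and Section VII concludes.

## II. Problem Statement

### A. The Price of Dynamics

Consider the known plant

$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad x(0)=0, \tag{1}$$

with $x\in\mathbb R^n$ and $u,y\in\mathbb R^q$. At each time $k\ge1$ the controller measures $J(\theta,y(k))+v(k)$, where $J(\theta,y)=\phi(y)^\top\theta$. An *environment* consists of the basis $\phi$, a prior for $\theta$ and a noise law, subject to Assumption 2.

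**Assumption 1.** The pair $(A,B)$ is controllable, and $\begin{bmatrix}A-zI&B\\ C&0\end{bmatrix}$ is nonsingular whenever $|z|=1$.

**Assumption 2.** The noise is i.i.d. and independent of $\theta$, with zero mean and finite variance. Almost surely, $J(\theta,\cdot)$ is twice differentiable and strictly concave, with a maximiser $r^*$. Moreover, $\mathbb E\|r^*\|^2<\infty$.

**Remark 1.** Assumption 1 is stronger than its counterpart in [1], which allows extra inputs and restricts only $z=1$. Our upper bounds use neither the concavity nor the linear parametrisation of the reward.

A *controller* chooses $u(k)$ as a measurable function of the first $k$ measurements and an independent random seed. It may know the environment, but not $\theta$. It is *admissible* if $\mathbb E\|x(k)\|^2$ is bounded by a polynomial in $k$, which rules out unstable cancellations. Its loss is

$$L_T=\sum_{k=1}^T\mathbb E\|y(k)-r^*\|^2,\qquad T\le\infty. \tag{2}$$

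Each summand is the mean of the DCEE objective in [1]. For the single integrator $y(k+1)=y(k)+u(k)$, we denote the outputs by $\zeta_k$ and the loss by $L_T^0$.

The *price* $\kappa$ of (1) is the infimum of those $c\ge0$ for which some $c'\ge0$ has the following property. For every environment and every admissible integrator controller, an admissible controller for (1) achieves

$$L_T\le c\,L_T^0+c'\,\mathbb E\|r^*\|^2\qquad\text{for all }T. \tag{3}$$

### B. All-Pass Reformulation

We use a standard result on the discrete Riccati equation; see, e.g., [14]. Under Assumption 1 there is $S\succeq0$ with $B^\top SB\succ0$ such that, for $K=(B^\top SB)^{-1}B^\top SA$, the matrix $A_c=A-BK$ is Schur and

$$S=C^\top C+A_c^\top SA_c,\qquad A_c^\top SB=0. \tag{4}$$

As in [1], let $\Psi$ and $G$ solve $(A-I)\Psi+BG=0$ and $C\Psi=I$, and write

$$u(k)=-Kx(k)+(G+K\Psi)\xi(k). \tag{5}$$

Then $x(k+1)=A_cx(k)+B_c\xi(k)$, where $B_c=B(G+K\Psi)$. Define

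$$X=A_c^\top SA_c,\qquad \Gamma=\Psi^\top X\Psi,\qquad \gamma=\mathbb E\|r^*\|_\Gamma^2,\qquad H_i=CA_c^{i-1}B_c,$$

where $\|x\|_X^2=x^\top Xx$, and let $H(z)=\sum_{i\ge1}H_iz^{-i}$. The next two lemmas put the all-pass argument of [6], [7] in the form needed here.

**Lemma 1.** *Under Assumption 1, every controller has the form (5). For each $c\in\mathbb R^q$,*

$$\|x(k+1)-\Psi c\|_X^2+\|y(k+1)-c\|^2=\|x(k)-\Psi c\|_X^2+\|\xi(k)-c\|^2. \tag{6}$$

*Furthermore, $\sum_{i\ge1}H_iH_i^\top=I$.*

*Proof:* We have $\Psi=A_c\Psi+B_c$, so (4) gives

$$B_c^\top SB_c=\Psi^\top(S-X)\Psi=\Psi^\top C^\top C\Psi=I.$$

Hence $G+K\Psi$ is invertible, which proves the first claim. Taking the squared $S$-norm of

$$x(k+1)-\Psi c=A_c(x(k)-\Psi c)+B_c(\xi(k)-c)$$

gives (6). Summing (6) with $c=0$ shows that $\xi\mapsto y$ preserves the $\ell_2$ norm of finitely supported inputs. The square matrix $H(z)$ is therefore unitary on $|z|=1$, and Parseval's identity gives the last claim. ∎

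**Lemma 2.** *Under Assumptions 1 and 2, every admissible controller with $L_\infty<\infty$ satisfies*

$$L_\infty=\gamma+\sum_{k\ge0}\mathbb E\|\xi(k)-r^*\|^2. \tag{7}$$

*Proof:* Put $\tilde x=x-\Psi r^*$ and $\tilde y=y-r^*$. By (6), it suffices to show that $\mathbb E\|\tilde x(k)\|_X^2\to0$. From (4),

$$X\tilde x(k)=A_c^\top S\tilde x(k+1)=A_c^\top X\tilde x(k+1)+A_c^\top C^\top\tilde y(k+1).$$

Iterate this relation. The remainder vanishes in mean square, because $A_c$ is Schur and the controller is admissible. Thus

$$X\tilde x(k)=\sum_{i\ge1}(A_c^\top)^iC^\top\tilde y(k+i).$$

Since $\tilde y(k)\to0$ in mean square, so does $X\tilde x(k)$, and the claim follows. ∎

Now define

$$W_t=\sum_{i=1}^tH_iH_i^\top,\qquad g_t=\lambda_{\min}(W_t),\qquad \nu=\min\{t\ge1:\ t\,g_t\ge1\}. \tag{8}$$

We call $\nu$ the *probing time*. It is finite because $W_t\uparrow I$. Also let $D=\operatorname{rank}X$. Since $A_c^\top SB=0$ and $SB$ has rank $q$, we have $D\le n-q$.

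**Remark 2.** The term $\gamma$ is the classical tracking limit. Apart from this term, (7) charges the reference $\xi$ exactly as an integrator output would be charged. The difficulty is that measurements are taken at $y$ rather than at $\xi$. Moving $y$ by one unit in $t$ steps needs reference energy $1/g_t$ in the worst direction, and $\nu$ balances this energy against the waiting time.

## III. Dual Control for Linear Systems

### A. Algorithm Development

We run a given integrator controller internally and supply it with one measurement in each block of $N$ steps. Let $\mathcal G_j$ be generated by its seed and its first $j$ measurements. Its request $\zeta_j$ is $\mathcal G_{j-1}$-measurable.

Block $j$ starts at $k_j=(j-1)N$ and applies (5) with

$$\xi(k_j+i)=c_j+\pi_j(i),\qquad 0\le i<N.$$

The centre $c_j$ provides exploitation, and the probe $\pi_j\in\mathbb R^{qN}$ provides exploration. Let $\chi_j=x(k_j)-\Psi c_j$. Then

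$$y(k_j+i)=c_j+h_j(i)+(\mathbf H\pi_j)(i),\qquad 1\le i\le N, \tag{9}$$

where $h_j(i)=CA_c^i\chi_j$ is the free response and $(\mathbf H\pi)(i)=\sum_{l=1}^iH_l\pi(i-l)$. By (6), $\|\mathbf H\|\le1$.

We select an instant $i_j$ and a probe such that

$$(\mathbf H\pi_j)(i_j)=\Delta_j:=\zeta_j-c_j-h_j(i_j). \tag{10}$$

Then $y(k_j+i_j)=\zeta_j$, and the measurement at that instant is passed to the internal controller. Two probes will be used.

*1) Matched probe.* Fix $t\le N$ with $g_t>0$. Let $i_j$ be the first minimiser of $\|h_j(i)\|$ over $t\le i\le N$. Set

$$\pi_j(i_j-l)=H_l^\top W_t^{-1}\Delta_j,\qquad 1\le l\le t,$$

and set the other entries to zero. Then (10) holds, and

$$\|\pi_j\|\le\frac{\|\Delta_j\|}{\sqrt{g_t}}\le\frac{\|\zeta_j-c_j\|}{\sqrt{g_t}}+\frac{\|h_j\|}{\sqrt{(N-t+1)g_t}}, \tag{11}$$

where $\|h_j\|$ is the Euclidean norm over the block.

*2) Dead-beat probe.* Take $N=D+1$, and let

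$$\mathcal U=\Big\{\pi:\ X\sum_{i=0}^{N-1}A_c^{N-1-i}B_c\pi(i)=0\Big\}.$$

This subspace has codimension at most $D$, and (6) shows that $\mathbf H$ is isometric on it. Let $\Pi$ be the orthogonal projector onto $\mathbf H\mathcal U$. Then $I-\Pi\succeq0$ has trace at most $D$, so one of its $N$ diagonal blocks, of size $q\times q$, has trace at most $D/N$. For its index $i^*$, we obtain $\Pi_{i^*i^*}\succeq I/N$.

Set $i_j=i^*$ and choose $\pi_j\in\mathcal U$ with $\mathbf H\pi_j=\Pi_{\cdot\, i^*}\Pi_{i^*i^*}^{-1}\Delta_j$, where $\Pi_{\cdot\, i^*}$ is the corresponding block column. Then (10) holds, and

$$\|\pi_j\|^2=\Delta_j^\top\Pi_{i^*i^*}^{-1}\Delta_j\le N\|\Delta_j\|^2. \tag{12}$$

The centres used below are $\mathcal G_{j-1}$-measurable and square integrable. By induction, so are all inputs and states in block $j$. The instant $i_j$ is fixed before the noise of that block is drawn. Consequently, $\theta$ and the history of the internal controller have the same joint law as on a real integrator.

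**Remark 3.** Controlling a non-minimum-phase output at a subset of instants is the idea of lifting [12], and freedom of timing is also exploited in path following [13]. Here the requests arrive online and every intermediate output is charged. The matched probe controls this charge by sampling when the residue of earlier actions is smallest.

### B. Performance Analysis

First take $c_j=\mathbb E[r^*\mid\mathcal G_{j-1}]$, the nominal optimum of DCEE. Fix $T$. With all sums over $1\le j\le T$, define

$$s^2=\sum\mathbb E\|\zeta_j-c_j\|^2,\qquad P=\sum\mathbb E\|r^*-c_j\|^2,\qquad p^2=\sum\mathbb E\|\pi_j\|^2,$$

$$h^2=\sum\mathbb E\|h_j\|^2,\qquad Y^2=\sum\mathbb E\|h_j+\mathbf H\pi_j\|^2.$$

Also put $\chi_j'=x(k_{j+1})-\Psi c_j$.

**Lemma 3.** *Under Assumptions 1 and 2, either probe gives*

$$L_T^0=s^2+P,\qquad L_{NT}=Y^2+NP,\qquad \sum_{k<NT}\mathbb E\|\xi(k)-r^*\|^2=p^2+NP, \tag{13}$$

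$$Y^2-p^2=\sum_{j=1}^T\mathbb E\big[\|\chi_j\|_X^2-\|\chi_j'\|_X^2\big]\le\gamma. \tag{14}$$

*Proof:* The error $r^*-c_j$ is orthogonal to every square-integrable $\mathcal G_{j-1}$-measurable vector. This gives (13). Summing (6) over each block, with $c=c_j$, gives the equality in (14).

Next, $\chi_{j+1}=\chi_j'-\Psi(c_{j+1}-c_j)$. The vector $\chi_j'$ is $\mathcal G_{j-1}$-measurable, and $c_{j+1}-c_j$ is a martingale increment. Therefore

$$\mathbb E\|\chi_{j+1}\|_X^2-\mathbb E\|\chi_j'\|_X^2=\mathbb E\|c_{j+1}\|_\Gamma^2-\mathbb E\|c_j\|_\Gamma^2.$$

Since $\chi_1=-\Psi c_1$, the sum in (14) equals $\mathbb E\|c_T\|_\Gamma^2-\mathbb E\|\chi_T'\|_X^2$. By Jensen's inequality, this is at most $\gamma$. ∎

Because $A_c$ is Schur, the last identity in (13) also yields

$$\sum_{k\le NT}\mathbb E\|x(k)-\Psi r^*\|^2\le C_0\big(\mathbb E\|r^*\|^2+p^2+NP\big), \tag{15}$$

where $C_0$ depends only on the plant.

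**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $(N-t+1)g_t\ge9$. For any admissible integrator controller, the matched probe gives an admissible controller with*

$$L_{NT}\le N L_T^0+2\gamma\qquad\text{for all }T.$$

*In particular, one may take $t=\nu$ and $N=10\nu$.*

*Proof:* By (11) and Minkowski's inequality, $p\le s/\sqrt{g_t}+h/3$. Put $Z=\sqrt{\gamma+p^2}$. By $\|\mathbf H\|\le1$ and (14), $h\le Y+p\le Z+p$. Hence

$$2p-Z\le3s/\sqrt{g_t}\le\sqrt N\,s.$$

If $p^2>\gamma$, the left side is positive, and its square is $p^2-\gamma+2(Z-p)^2$. Thus $p^2\le\gamma+Ns^2$ in all cases. Now (13) and (14) give

$$L_{NT}\le\gamma+p^2+NP\le2\gamma+NL_T^0.$$

Admissibility follows from (15). The last claim follows from $\nu g_\nu\ge1$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $N=D+1$. For any admissible integrator controller, the dead-beat probe gives an admissible controller with*

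$$L_{NT}\le N\Big(\sqrt{L_T^0}+\sqrt\gamma\Big)^2+\gamma\qquad\text{for all }T.$$

*Proof:* Since $\pi_j\in\mathcal U$, we have $\|\chi_j'\|_X=\|A_c^N\chi_j\|_X$. Applying (6) to the free motion gives $\|\chi_j\|_X^2-\|\chi_j'\|_X^2=\|h_j\|^2$. Hence $h^2\le\gamma$ by (14), and $p\le\sqrt N(s+\sqrt\gamma)$ by (12). It follows that

$$p^2+NP\le N\Big(\sqrt{L_T^0}+\sqrt\gamma\Big)^2.$$

Relations (13)–(15) now give both claims. ∎

Conditional means may be hard to compute. The next result avoids them, and applies directly to the ensemble controller of [1].

**Theorem 3.** *Let Assumption 1 hold, let $0<\epsilon<1$, and let $(N-t+1)g_t\ge4/\epsilon^2$. Use the matched probe with $c_j=\zeta_j$. For every request sequence, every $r\in\mathbb R^q$ and every $T$,*

$$\sum_{k=1}^{NT}\|y(k)-r\|^2\le\frac1{(1-\epsilon)^2}\Big(N\sum_{j=1}^T\|\zeta_j-r\|^2+\|r\|_\Gamma^2\Big).$$

*Proof:* Define $p$ and $h$ without expectations, and denote the left side by $Q^2$. Put $a^2=N\sum_j\|\zeta_j-r\|^2$ and $Z^2=a^2+\|r\|_\Gamma^2$. By (6),

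$$Q^2\le\|r\|_\Gamma^2+(a+p)^2\le(Z+p)^2.$$

By (9), $h\le Q+a+p\le2(Z+p)$. Then (11) gives $p\le\epsilon h/2\le\epsilon(Z+p)$, so $Q\le Z+p\le Z/(1-\epsilon)$. ∎

**Remark 4.** Theorem 3 implies $\limsup L_T/T\le(1-\epsilon)^{-2}\limsup L_T^0/T$. In time-averaged mean square, the accuracy of the integrator design can thus be preserved up to any factor above one. The plant slows learning, but need not magnify the residual error as it does in the bound of [1].

## IV. Lower Bound for Linear Systems

### A. Construction of Hard Environments

For a unit vector $e\in\mathbb R^q$ and $0<\lambda<1$, put $w_t=e^\top W_te$, $w_0=0$, and

$$\beta=\beta(e,\lambda)=\inf_{t\ge1}\Big\{\lambda t+\frac{1-\lambda}{w_t}\Big\}, \tag{16}$$

with $1/0=\infty$. Since $w_t\uparrow1$, we have $1\le\beta<\infty$.

We will force $M$ successive experiments, each costing about $1$ on the integrator and at least about $\beta$ on the plant. A controller could try to prepare an experiment before the previous one has finished. To defeat this, each experiment is much larger than its predecessor and much less likely to be needed. Geometric scales of this kind are familiar from linear search [15].

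**Theorem 4.** *Let Assumption 1 hold. Fix $e$, $\lambda$, an integer $M\ge1$ and $0<\epsilon<1$. There is an environment with three polynomial basis functions, noise uniform on $[-1,1]$ and $\mathbb E\|r^*\|^2=\lambda$, in which*

1. *an admissible integrator controller achieves $L_\infty^0\le(1+\epsilon)^4M$;*
2. *every admissible controller for (1) has $L_\infty\ge\gamma+(1-\epsilon)^4\beta M$.*

*Proof:* **Step 1: the environment.** Choose $0<\rho\le\min\{\epsilon,(1+\epsilon)^{-4}\}$ such that

$$\frac{\beta M\rho}{1-\rho}\le\epsilon^2\min\{\lambda,1-\lambda\}. \tag{17}$$

Define

$$b_j=\sqrt{\frac{1-\lambda}{\rho^{j-1}}}\quad(1\le j\le M),\qquad b_{M+1}=\infty,$$

$$R=\sqrt{\lambda/\rho^M},\qquad U=R+\sqrt{\beta M/\rho^M}.$$

Next choose, in order, an integer $T_0$, numbers $\eta\in(0,1/2]$ and $\delta$, and an integer $\ell$ such that

$$T_0>\frac{\beta M}{(1-\epsilon)^2\lambda},\qquad(1-\eta)^{T_0}\ge1-\epsilon,\qquad\delta=\frac{\eta}{3T_0U^2},\qquad(1+\epsilon)^{2\ell}\ge\frac2\eta.$$

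Draw an index $j^*$ with probabilities $\alpha_j=(1-\rho)\rho^{j-1}$ for $j\le M$, and $\alpha_{M+1}=\rho^M$. The reward is $J_{j^*}$, where

$$J_j(y)=-\delta\|y\|^2-\Big(\frac{e^\top y}{(1+\epsilon)b_j}\Big)^{2\ell}\quad(j\le M),$$

$$J_{M+1}(y)=-\delta\|y\|^2+2\delta R\,e^\top y.$$

These are strictly concave combinations of $\|y\|^2$, $e^\top y$ and $(e^\top y)^{2\ell}$. Their maximisers are $r_j=0$ for $j\le M$, and $r_{M+1}=Re$. Hence $\mathbb E\|r^*\|^2=\lambda$. For every $j\le M+1$,

$$|J_j(y)|\le\eta\quad\text{if }\ \|y\|^2\le T_0U^2\ \text{ and }\ |e^\top y|\le b_j. \tag{18}$$

**Step 2: the integrator.** At steps $j=1,\dots,M$, request $\zeta_j=(1+\epsilon)^2b_je$ until a measurement is at most $-3$. From then on stay at $0$. If no such measurement occurs, stay at $Re$ after step $M$.

If $j^*=j$, the $j$th measurement is at most $-(1+\epsilon)^{2\ell}+1\le-3$. If $j^*>j$, it is at least $-3/2$ by (18), since $\|\zeta_j\|\le\min\{b_{j+1},U\}$. The decision is therefore always correct.

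Step $j\le M$ incurs loss only when $j^*\ge j$, which has probability $\rho^{j-1}$. As $\zeta_j^\top r^*\ge0$, its expected loss is at most

$$\rho^{j-1}(1+\epsilon)^4b_j^2+\lambda\le(1+\epsilon)^4.$$

Later steps incur no loss. This proves the first claim.

**Step 3: reduction to one trajectory.** Fix an admissible controller for (1). We may assume $L_\infty<\infty$. A seed and a vector of $T_0$ measurements determine $\xi(0),\dots,\xi(T_0-1)$ and $y(1),\dots,y(T_0)$.

Let $\sigma$ be the first $k<T_0$ with $\|\xi(k)\|>U$, or $T_0-1$ if there is none. Let $t_j$ be the first $k\in\{1,\dots,T_0\}$ with $|e^\top y(k)|>b_j$, or $\infty$ if there is none. Set

$$\sigma_j=\min\{\sigma,t_j-1\},\qquad E_j=\sum_{k=0}^{\sigma_j}\|\xi(k)-r_j\|^2,\qquad\Phi=\sum_{j=1}^{M+1}\alpha_jE_j.$$

All of these are functions of the seed and the measurement vector.

Condition on the seed and on $j^*=j$. The event $\{k\le\sigma_j\}$ is determined by the first $k-1$ measurements. On this event, (6) gives $\|y(k)\|^2\le\sum_{i<k}\|\xi(i)\|^2\le T_0U^2$, so (18) applies.

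Replace every measurement after time $\sigma_j$ by pure noise. This leaves $E_j$ unchanged. Each measurement is now conditionally uniform on an interval of length $2$ whose centre lies in $[-\eta,\eta]$. The joint density therefore equals $2^{-T_0}$ on the cube $[-1+\eta,1-\eta]^{T_0}$, whatever the value of $j$.

Integrate $E_j$ over this cube, sum with weights $\alpha_j$, and average over the seed. Lemma 2 gives

$$L_\infty-\gamma\ge\sum_j\alpha_j\,\mathbb E[E_j\mid j^*=j]\ge(1-\eta)^{T_0}\inf\Phi\ge(1-\epsilon)\inf\Phi, \tag{19}$$

where the infimum is over all seeds and measurement vectors.

**Step 4: a deterministic bound.** We show that $\Phi\ge(1-\epsilon)^3\beta M$, and may suppose that $\Phi\le\beta M$. If $\|\xi(\sigma)\|>U$, then $\Phi>\rho^M(U-R)^2=\beta M$. Hence $\sigma=T_0-1$.

Put $E_0=0$. From $\alpha_jE_j\le\beta M$ and (17),

$$E_M\le\epsilon^2R^2,\qquad E_{j-1}\le\epsilon^2b_j^2\quad(1\le j\le M). \tag{20}$$

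In particular, $\|\xi(k)\|\le\epsilon R$ for $k\le\sigma_M$, so

$$\alpha_{M+1}E_{M+1}\ge(1-\epsilon)^2\lambda\min\{T_0,t_M\}. \tag{21}$$

The choice of $T_0$ forces $t_M<T_0$. Put $t_0=0$ and $m_j=t_j-t_{j-1}\ge0$.

Split the sum $y(t_j)=\sum_{k<t_j}H_{t_j-k}\xi(k)$ at $k=t_{j-1}$. The Cauchy–Schwarz inequality and Lemma 1 give

$$b_j<|e^\top y(t_j)|\le\sqrt{w_{m_j}E_j}+\sqrt{E_{j-1}}.$$

By (20), $w_{m_j}E_j>(1-\epsilon)^2b_j^2$. Thus $m_j\ge1$ and

$$\alpha_jE_j\ge(1-\epsilon)^3\,\frac{1-\lambda}{w_{m_j}}.$$

Adding these bounds to (21), and using $t_M=\sum_jm_j$, we obtain

$$\Phi\ge(1-\epsilon)^3\sum_{j=1}^M\Big(\lambda m_j+\frac{1-\lambda}{w_{m_j}}\Big)\ge(1-\epsilon)^3\beta M.$$

Together with (19), this proves the second claim. ∎

### B. Characterisation of the Price

The upper and lower bounds can now be combined.

**Theorem 5.** *Under Assumption 1,*

$$\sup_{e,\lambda}\beta(e,\lambda)\le\kappa\le\min\Big\{D+1,\ \inf_{t\ge1}\Big(t+\frac9{g_t}\Big)\Big\}. \tag{22}$$

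*In particular,*

$$\frac\nu2\le\kappa\le\min\{10\nu,\ n-q+1\},$$

*and $\kappa=1$ if and only if $D=0$.*

*Proof:* We have $L_T\le L_{NT}$ and $\gamma\le\|\Gamma\|\,\mathbb E\|r^*\|^2$. Theorem 1 with $N=t-1+\lceil9/g_t\rceil$ gives $\kappa\le t+9/g_t$. Theorem 2 gives $\kappa\le D+1$, because $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$ for every $\epsilon>0$.

Conversely, if $(c,c')$ satisfies (3), Theorem 4 yields

$$(1-\epsilon)^4\beta M\le c(1+\epsilon)^4M+c'\lambda.$$

Letting $M\to\infty$ and then $\epsilon\to0$ gives $c\ge\beta$. This proves (22), and in particular $\kappa\ge1$.

Taking $t=\nu$ gives $\kappa\le10\nu$. If $\nu\ge2$, let $e$ be an eigenvector for the smallest eigenvalue of $W_{\nu-1}$. Then $w_t<1/(\nu-1)$ for $t<\nu$, so $\beta(e,1/2)\ge\nu/2$.

Finally, $X=\sum_{i\ge1}(CA_c^i)^\top CA_c^i$, and $(A_c,B_c)$ is controllable. If $D>0$, some $H_i$ with $i\ge2$ is therefore nonzero. Then $w_1<1$ for some $e$, and $\beta(e,1/2)>1$. If $D=0$, (22) gives $\kappa=1$. ∎

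**Remark 5.** The lower bound concerns the worst environment. Its prior contains rare events, and its polynomial degree depends on the plant, $M$ and $\epsilon$. A particular environment may be cheaper. In every environment, the optimal total losses $V$ and $V^0$ of the plant and the integrator satisfy

$$\max\{V^0,\gamma\}\le V\le10\nu V^0+2\gamma.$$

Indeed, an integrator can reproduce any plant output, and Lemma 2 and Theorem 1 give the other inequalities.

## V. Numerical Example

The example in [1] has

$$A=\begin{bmatrix}0&1\\2&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix}.$$

Its transfer function $(z+2)/(z^2-z-2)$ has a non-minimum-phase zero at $-2$. Direct substitution gives

$$S=\operatorname{diag}(3,1),\qquad K=[\tfrac12,\ 1],\qquad X=\operatorname{diag}(3,0),$$

$$\Psi=[\tfrac13,\ 1]^\top,\qquad B_c=[\tfrac12,\ \tfrac12]^\top.$$

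Thus $D=1$, $\Gamma=1/3$, $w_1=1/4$ and $w_2=13/16$.

With $\lambda=36/49$, the terms $t=1$ and $t=2$ in (16) both equal $88/49$, and all later terms are larger. Theorem 5 gives

$$1.79<\frac{88}{49}\le\kappa\le2.$$

No choice of estimator, exploration rule or regulator can therefore guarantee a factor below $88/49$ for this plant. The dead-beat probe guarantees every factor above $2$.

## VI. Application for Plants with Delays and Zeros

Let $q=1$, and let (1) be minimal and satisfy Assumption 1. Denote its relative degree by $d$ and its zeros outside the unit disc by $z_1,\dots,z_{n_z}$, counted with multiplicity. State feedback preserves these zeros and the relative degree. Since $H$ is stable and all-pass,

$$H(z)=\pm z^{-d}\prod_{l=1}^{n_z}\frac{z-z_l}{\bar z_lz-1}. \tag{23}$$

Its group delay is

$$\tau(\omega)=-\frac{\mathrm d}{\mathrm d\omega}\arg H(\mathrm e^{\mathrm i\omega})=d+\sum_{l=1}^{n_z}\frac{|z_l|^2-1}{|z_l-\mathrm e^{\mathrm i\omega}|^2}.$$

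The classical limit [7] is $\Gamma=\tau(0)-1$. To check this, apply (6) with $c=0$, $\xi=1$ and $x=(zI-A_c)^{-1}B_c$ for real $z>1$. This gives $(z^2-1)\|x\|_X^2=1-z^2H(z)^2$, and the formula follows as $z\downarrow1$.

**Theorem 6.** *For a minimal single-output plant satisfying Assumption 1,*

$$d\le\kappa\le d+n_z.$$

*If $\kappa_\mu$ is the price of $\mu$ copies of the plant in series, then*

$$\lim_{\mu\to\infty}\frac{\kappa_\mu}{\mu}=\tau_*:=\min_\omega\tau(\omega).$$

*Proof:* Since $w_t=0$ for $t<d$, we have $\beta\ge\lambda d$. Letting $\lambda\to1$ gives $\kappa\ge d$.

The matrix $X$ is the observability Gramian of the controllable realisation $(A_c,B_c,CA_c,CB_c)$ of $zH(z)$. Its rank is therefore the McMillan degree of $zH(z)$, which is $d-1+n_z$ by (23). Hence $\kappa\le d+n_z$.

The cascade is minimal, satisfies Assumption 1, and has all-pass factor $H^\mu$. Its squared impulse response coefficients sum to one. They define the law of an integer random variable $I_\mu$, and for the cascade $g_t=w_t=\Pr(I_\mu\le t)$. Fix $0<\epsilon<1$.

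For the upper bound, we use a Fourier argument familiar from quantum walks [16]. For real $a$, Parseval's identity gives

$$\mathbb E\,\mathrm e^{\mathrm iaI_\mu/\mu}=\frac1{2\pi}\int_0^{2\pi}\Big(H(\mathrm e^{\mathrm i(\omega-a/\mu)})\overline{H(\mathrm e^{\mathrm i\omega})}\Big)^\mu\mathrm d\omega\ \longrightarrow\ \frac1{2\pi}\int_0^{2\pi}\mathrm e^{\mathrm ia\tau(\omega)}\,\mathrm d\omega.$$

Thus $I_\mu/\mu$ converges in law to the group delay at a uniformly random frequency. For $t=\lceil(\tau_*+\epsilon)\mu\rceil$, continuity of $\tau$ implies $\liminf_{\mu}g_t>0$. By (22), $\kappa_\mu\le(\tau_*+\epsilon)\mu+O(1)$.

For the lower bound, the Cauchy–Riemann equations give $\log|H(\mathrm e^{a+\mathrm i\omega})|=-a\tau(\omega)+O(a^2)$, uniformly in $\omega$. Take $t=\lfloor(\tau_*-\epsilon)\mu\rfloor$ and a sufficiently small fixed $a>0$. Then

$$g_t\le\mathrm e^{2at}\,\mathbb E\,\mathrm e^{-2aI_\mu}=\frac{\mathrm e^{2at}}{2\pi}\int_0^{2\pi}|H(\mathrm e^{a+\mathrm i\omega})|^{2\mu}\,\mathrm d\omega\le\mathrm e^{-a\epsilon\mu}.$$

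Consequently,

$$\kappa_\mu\ge\beta\ge\min\{\lambda(t+1),\ (1-\lambda)\mathrm e^{a\epsilon\mu}\}.$$

Divide by $\mu$ and let $\mu\to\infty$. Letting $\lambda\to1$ and $\epsilon\to0$ finishes the proof. ∎

**Remark 6.** The pure delay $z^{-n}$ has $\kappa=n$, so the bound $n-q+1$ is attained. A plant with $d=1$ and one zero $z_1=n/(n-2)$, where $n\ge3$, has the same classical limit $\Gamma=n-1$. Its price is at most $2$. Plants with identical step-tracking limits can therefore differ by an arbitrarily large factor in worst-case learning cost.

**Remark 7.** Settling at each trial point forfeits this advantage. Suppose the requests in Step 2 of Theorem 4 are served by bringing the state to $\Psi\zeta_j$. By (6), reaching this state from rest needs reference energy at least $\Gamma b_j^2$. On $\{j^*=j\}$ we have $r^*=0$, so Lemma 2 gives $L_\infty\ge(1-\rho)(1-\lambda)\Gamma M$. For a single zero $z_1\downarrow1$, the factor $\Gamma=(z_1+1)/(z_1-1)$ diverges, whereas $\kappa\le2$ when $d=1$.

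## VII. Conclusion

For known controllable square plants without zeros on the unit circle, the worst-case price of dynamics in auto-optimisation lies between $\nu/2$ and $10\nu$. The upper bound is achieved within the regulator structure of [1], by changing the feedback gain and the reference generator. For minimal single-output plants, each non-minimum-phase zero raises the price above the relative degree by at most one, and the price of long cascades is determined asymptotically. The exact value of $\kappa$ for a general plant remains open, as do the effects of input constraints and process noise.
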